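\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\sPlot}{\ensuremath{{}_s{\cal P}lot}}
\newcommand{\sPlots}{\ensuremath{{}_s{\cal P}lots}}
\newcommand{\sP}{{}_s{\cal P}}
\newcommand{\Lik}{{\cal L}}
\newcommand{\Ns}{{\rm N}_{\rm s}}
\newcommand{\f}{{\rm f}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{^{\sf T}}
\newcommand{\dd}{{\rm d}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\begin{center}
{\LARGE\bf \sPlot:

\vspace{0.5cm}
a short proof of the unfolding formula}

\vspace{0.8cm}
Claude. Autonomous unpublished manuscript
\end{center}
\vspace{0.8cm}

\begin{abstract}\it
The paper gives a short proof of the \sPlot\ formula of Pivk and Le~Diberder,
under the usual assumptions: the distributions of the discriminating variable
are known, the control variable is independent of it within each species, and
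the covariance matrix of the yields exists. The proof consists of Bayes' rule
and one matrix product. It applies to the weights as they are computed from a
finite sample, and shows that, for given values of the discriminating variable,
the bias of an \sPlot\ is an explicit matrix times the error on the yields.
Each sum rule then takes one line.
\end{abstract}

\tableofcontents
\newpage

\section{Introduction}
The \sPlot\ technique of Pivk and Le~Diberder~\cite{PLD} (see also the earlier
work~\cite{Barlow}) deals with a sample in which several species of events are
mixed. Each event carries a {\em discriminating} variable~$y$, whose
distribution is known for every species, and a {\em control} variable~$x$, whose
distribution is sought. Within each species the two are independent. A fit of
the yields, based on~$y$ alone, provides every event with one weight per
species. The main result of~\cite{PLD} is that the weighted histogram of~$x$ is,
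on average, the $x$-distribution of that species. It is obtained by identifying
the fitted yields with the true ones, and their covariance matrix with its
large-sample value.

The proof given here keeps the observed values of~$y$ fixed. The weights are
then constants, and the result reduces to one observation: {\em the matrix which
sends the fitted yields to the average content of a bin also sends the true
yields to its true content}. Neither identification is needed to see this, and
no integral over~$y$ or limit is taken.

Section~\ref{sec:basics} sets the notation and recalls the known derivations.
Section~\ref{sec:first} treats the case where the true yields are used, which is
essentially known. Section~\ref{sec:main} contains the general proof
(Section~\ref{sec:proof}), followed by the properties of the weights
(Section~\ref{sec:prop}) and the efficiency correction (Section~\ref{sec:eff}).
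The main text does not depend on the two Appendices. Appendix~\ref{app:large}
goes beyond~\cite{PLD} by bounding the bias which remains in large samples after
averaging over~$y$. Appendix~\ref{app:fixed} deals with a species of fixed
yield.

\section{Basics and definitions}
\label{sec:basics}

\subsection{Likelihood method and sWeights}
\label{sec:def}
There are $\Ns$ species, with true expected yields $\nu_j>0$ of sum~$\nu$. The
number $N$ of events has mean~$\nu$; it need not be Poisson distributed, unless
this is stated. Given~$N$, the events $(x_e,y_e)$ are independent, with
Probability Density Function (PDF)
\begin{equation}
\label{eq:model}
\frac1\nu\sum_{j=1}^{\Ns}\nu_j\,\M_j(x)\,\f_j(y)~.
\end{equation}
The PDFs $\f_j$ are known and the PDFs $\M_j$ are arbitrary.\footnote{This
factorization is what is meant in~\cite{PLD} by `uncorrelated'. As in the
derivation given there, the $\f_j$ are the true PDFs: errors on their shapes are
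not considered.} The fit maximizes
\begin{equation}
\Lik=\sum_{e=1}^N\ln\Big\{\sum_k N_k\f_k(y_e)\Big\}-\sum_kN_k~,
\end{equation}
and the covariance matrix and the sWeights are defined by
\begin{equation}
\label{eq:defs}
\V^{-1}_{ij}=\sum_{e=1}^N\frac{\f_i(y_e)\f_j(y_e)}{(\sum_kN_k\f_k(y_e))^2}~,
\qquad
\sP_n(y_e)=\frac{\sum_j\V_{nj}\f_j(y_e)}{\sum_kN_k\f_k(y_e)}~.
\end{equation}
The following notation is used throughout:
\begin{itemize}
\item $Y=(N,y_1,\dots,y_N)$ is the information seen by the fit, and
$\av{\cdot}_Y$ is the average at fixed~$Y$,
\item $\vec\nu$ is the vector of true yields, and $\vec N$ the vector of yields
inserted in Eq.~(\ref{eq:defs}). The latter may be the fitted yields, or any
other function of~$Y$ for which the sums $\sum_kN_k\f_k(y_e)$ are positive,
\item $\one$ is the column of $N$ ones, and $u$ the column of $\Ns$ ones,
\item $B$ is an $x$-bin (any measurable set), and $b$ is the column with $b_e=1$
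if $x_e\in B$ and $b_e=0$ otherwise,
\item $S_n=\sum_eb_e\,\sP_n(y_e)$ is the content of the bin in the \sPlot\ of
species~$n$, and $m_n=\nu_n\int_B\M_n(x)\,\dd x$ is its true content.
\end{itemize}
Let $A$ be the $N\times\Ns$ matrix
\begin{equation}
A_{ej}=\frac{\f_j(y_e)}{\sum_kN_k\f_k(y_e)}~.
\end{equation}
Equation~(\ref{eq:defs}) says that $\V=(A\T A)^{-1}$ and that the sWeights are
the entries of $W=\V A\T$, so that $S=Wb$. Whenever $\V$ appears it is assumed
to exist, since otherwise there are no sWeights. This means that $A$ has
rank~$\Ns$, a condition on $Y$ which does not depend on~$\vec N$. By the
definitions of $A$ and~$W$,
\begin{equation}
\label{eq:two}
A\vec N=\one~,\qquad WA=I~.
\end{equation}

\subsection{The formula and its earlier derivations}
\label{sec:earlier}
In this notation the formula of~\cite{PLD} reads $\av{S}=m$, for every bin. The
two identifications made to derive it amount to using {\em ideal} weights, in
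which $\vec N=\vec\nu$ and $\V$ is replaced by
$\overline\V=\av{A\T A}^{-1}$. The derivation averages a naive weight, recognizes
$\overline\V{}^{-1}$ in the resulting integrals, and inverts the system. The
normalization of the sWeights is established separately, through three sum
rules.

Two shorter routes are known. The first checks that the ideal weight functions
$w_n$ satisfy $\int w_n\f_j\,\dd y=\delta_{nj}$, and integrates them against
Eq.~(\ref{eq:model})~\cite{Lang,COW,SWK}. The weights of Eq.~(\ref{eq:defs}) do
not in general obey this relation. In~\cite{COW} they are reached through the law
of large numbers and the asymptotic theory of two-step estimators, while the sum
rules and the optimality require calculations of their own.

The second route regards the probability of each species as known for each
event, and solves a linear problem. It is the closest to this paper. It was
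applied to sWeights by Rogozhnikov~\cite{Rog}, and it is standard in statistics,
where it gives the minimax weights for mixtures with varying
concentrations~\cite{MS} and the least squares estimator
of~\cite{MW}.\footnote{Another least squares formulation, applied to an estimate
of the joint density of $x$ and~$y$, is found in Section~4.4 of~\cite{SWK}.} But
these probabilities involve the true yields, which the fit does not provide.

For true yields both routes are already very short, and no gain in length is
claimed for that case alone. The simplification concerns the result as a whole.
Written in terms of Eq.~(\ref{eq:two}), the second route extends to fitted
yields in two lines, with no asymptotic step, and the same two relations give
the sum rules. The resulting identity, Eq.~(\ref{eq:main}), does not seem to
have been noted before.

\section{First step: true yields}
\label{sec:first}
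At fixed $Y$ the $x_e$ are independent. By Bayes' rule, event $e$ belongs to
species~$j$ with a probability proportional to $\nu_j\f_j(y_e)$, in which case it
falls in~$B$ with probability $m_j/\nu_j$. Hence
\begin{equation}
\label{eq:bayes}
p_e\equiv\av{b_e}_Y=\frac{\sum_jm_j\f_j(y_e)}{\sum_j\nu_j\f_j(y_e)}
=\frac{(Am)_e}{(A\vec\nu)_e}~.
\end{equation}
This holds for any $\vec N$, which cancels in the last ratio.

If $\vec N=\vec\nu$, the denominator is one and $p=Am$. Therefore
\begin{equation}
\label{eq:true}
\av{S}_Y=WAm=m~.
\end{equation}
The same relation settles the case of the ideal weights:\footnote{The averages
are finite because $0\le A_{ej}\le1/\nu_j$. The matrix $\overline\V$ exists
exactly when the $\f_j$ are linearly independent (as functions defined almost
everywhere), because
$v\T\av{A\T A}v=\int\dd y\,(\sum_jv_j\f_j)^2/\sum_j\nu_j\f_j$.}
\begin{equation}
\label{eq:ideal}
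\av{\overline\V A\T b}=\overline\V\av{A\T A}m=m~.
\end{equation}
This is the formula of~\cite{PLD} in the sense in which it is derived there.

\section{The \sPlot\ formula}
\label{sec:main}

\subsection{Statement and proof}
\label{sec:proof}
Let $D$ be the diagonal matrix of the $p_e$, and let $K=WDA$. Under the
assumptions of Section~\ref{sec:def}, for every bin and for any yields $\vec N$,
fitted or not:
\begin{equation}
\label{eq:main}
\boxed{\ \av{S}_Y=m+K\,(\vec N-\vec\nu)\ }
\end{equation}
Indeed, Eq.~(\ref{eq:bayes}) says that $Am=DA\vec\nu$, so that, by
Eq.~(\ref{eq:two}),
\begin{align}
\av{S}_Y&=WD\one=WDA\vec N=K\vec N~,\\
m&=WAm=WDA\vec\nu=K\vec\nu~.
\end{align}
Subtracting the two lines completes the proof.

The last term of Eq.~(\ref{eq:main}) vanishes when the yields are identified
with the true ones, which gives back $\av{S}=m$. It cannot be dispensed with in
general: if $B$ is the whole range of~$x$, then $K=I$ and this term is the error
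made by the fit. It is bounded in Section~\ref{sec:errors}.

\subsection{\sPlot\ properties}
\label{sec:prop}
Below, $\sum_B$ runs over the bins of any partition of the range of~$x$.

\subsubsection{Normalization}
\label{sec:norm}
Three identities hold for every sample.
\begin{enumerate}
\item The sWeights of a species add up to its yield:
\begin{equation}
\label{eq:norm}
W\one=WA\vec N=\vec N~.
\end{equation}
\item Their products add up to the covariance matrix:
\begin{equation}
\label{eq:cov}
WW\T=WA\V=\V~.
\end{equation}
\item If $\vec N$ solves the Likelihood equations $\partial\Lik/\partial N_j=0$,
which read $A\T\one=u$, the sWeights of an event add up to one:
\begin{equation}
\label{eq:unit}
W\T u=A\V A\T\one=AW\one=A\vec N=\one~.
\end{equation}
\end{enumerate}
Only the third one uses the fit. The rule for merging species follows by adding
rows $i$ and $j$ of~$W$: the merged weights have sum $N_i+N_j$, and sum of
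squares $\V_{ii}+\V_{jj}+2\V_{ij}$.

\subsubsection{Bias and statistical uncertainties}
\label{sec:errors}
Let $\chi^2=(\vec N-\vec\nu)\T\V^{-1}(\vec N-\vec\nu)$, so that $\chi$ is the
distance from the yields used to the true ones, in standard deviations. However
fine the binning,
\begin{equation}
\label{eq:bound}
\sum_B\big|\av{S_n}_Y-m_n\big|\le\chi\sqrt{\V_{nn}}~.
\end{equation}
To see this, put $r=A(\vec N-\vec\nu)$, a vector of length~$\chi$. By
Eq.~(\ref{eq:main}) the bias in a bin is $\sum_eW_{ne}p_er_e$. For each event the
$p_e$ are non-negative and add up to one over the bins, so the left hand side is
at most $\sum_e|W_{ne}||r_e|$. The Cauchy--Schwarz inequality and
Eq.~(\ref{eq:cov}) give the result. Equality holds when $\Ns=1$.

At fixed $Y$ the variance of $S_n$ is $\sum_eW_{ne}^2\,p_e(1-p_e)$, whose sum
over the bins is at most $\V_{nn}$. Adding the squared biases, one gets
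\begin{equation}
\sum_B\av{(S_n-m_n)^2}_Y\le(1+\chi^2)\,\V_{nn}~.
\end{equation}

The error bar of~\cite{PLD} refers to the variance over both $x$ and~$y$, the
weight being treated as a fixed function. If $N$ is Poisson distributed, any
fixed bounded function $w(x,y)$ satisfies
\begin{equation}
\label{eq:poisson}
\Var\sum_ew_e=\av{N}\Var w+\av{w}^2\Var N=\nu\av{w^2}
=\Big\langle\sum_ew_e^2\Big\rangle~.
\end{equation}
Taking for $w$ the ideal weight inside the bin, and zero outside, shows that the
sum of the squared weights estimates the variance of the bin without bias. When
the weights are computed from the sample itself, this variance formula receives
corrections, for which one may consult~\cite{Lang,COW}.

\subsubsection{Optimality}
Among all weight matrices $U$ such that $UA=I$, the sWeights have the smallest
sum of squares, for each species. The proof is that of the Gauss--Markov
theorem: $(U-W)W\T=(U-W)A\V=0$, and thus
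\begin{equation}
UU\T=\V+(U-W)(U-W)\T~.
\end{equation}
For true yields, and weights depending on $Y$ only, one has $\av{Ub}_Y=UAm$. The
constraint $UA=I$ then expresses that the weights are unbiased at fixed~$Y$
whatever the~$\M_j$. The quantity minimized is the sum of the squared error bars
over all bins, not the error bar of each bin.

\subsection{Application: efficiency correction}
\label{sec:eff}
The proof of Eq.~(\ref{eq:main}) does not use the fact that $b_e$ is $0$ or~$1$.
Given an efficiency $\epsilon(x)>0$, one may replace $b_e$ by
$b_e/\epsilon(x_e)$, and $m_j$ by $\nu_j\int_B\dd x\,\M_j/\epsilon$, assumed to be
finite. Equations~(\ref{eq:bayes})--(\ref{eq:main}) are unchanged, and cover the
efficiency corrected histograms and yields of~\cite{PLD}.

\section{Conclusion}
For known PDFs of the discriminating variable, and a control variable
independent of it within each species, the \sPlot\ formula follows from Bayes'
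rule and from the relations $A\vec N=\one$ and $WA=I$, both true by definition.
The argument applies to any sample for which the sWeights exist. It gives the
exact effect, at fixed~$Y$, of using fitted yields in place of the true ones. The
same two relations give the normalization, the covariance matrix and the minimal
sum of squares of the weights. The Likelihood equations are needed only to make
the weights of each event add up to one.

\newpage
\appendix
\section{Large samples: averaging over the fit}
\label{app:large}
In this Appendix $N$ is Poisson distributed, the $\f_j$ are linearly independent,
and $\nu\to\infty$ with fixed fractions $z_j=\nu_j/\nu>0$. Since the fit may fail
for some samples, these must be set aside before an average is taken. The result
is the following. There is a set $\Omega$ of samples, defined by $Y$ alone and of
probability $1-O(1/\nu)$, on which $\Lik$ has a unique maximum, the fitted yields
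are positive and $\V$ exists. With these yields,
\begin{equation}
\label{eq:large}
\av{S\mid\Omega}=m+O(1)~,
\end{equation}
whereas $m$ is proportional to~$\nu$. Here and below, the constants depend on the
$\f_j$ and the $z_j$ only, and not on the bin or on the~$\M_j$.

The proof is in three steps. Vectors carry the Euclidean norm, and matrices the
operator norm.
\begin{enumerate}
\item {\em The set $\Omega$.}
Let $h_e$ be the vector with components $\f_j(y_e)/\sum_kz_k\f_k(y_e)$. These lie
in $[0,1/z_j]$, and $z\cdot h_e=1$. Put
\begin{equation}
s=\frac1\nu\sum_eh_e-u~,\qquad H=\frac1\nu\sum_eh_eh_e\T~,\qquad
H_B=\frac1\nu\sum_ep_eh_eh_e\T~.
\end{equation}
One has $\av s=0$. The matrices $J=\av H$ and $J_B=\av{H_B}$ are bounded and do
not depend on~$\nu$. By linear independence, the smallest eigenvalue $\lambda$
of~$J$ is positive. Define
\begin{equation}
\eta=|s|+\|H-J\|~,\qquad\eta_B=\eta+\|H_B-J_B\|~.
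\end{equation}
Since $h_e$ and $p_e$ are fixed bounded functions of $y_e$,
Eq.~(\ref{eq:poisson}) gives $\av{\eta_B^2}=O(1/\nu)$. Let
$\rho=\frac12\min_jz_j$ and $\eta_0=\lambda\rho/7$, and let $\Omega$ be the set
where $\eta\le\eta_0$. Its complement has probability at most
$\av{\eta^2}/\eta_0^2=O(1/\nu)$. On $\Omega$ the ratio $N/\nu=1+z\cdot s$ is
bounded, and the eigenvalues of $H$ are at least $\lambda/2$. In particular the
$h_e$ span $\mathbb{R}^{\Ns}$, so that $\V$ exists and $\Lik$ is strictly
concave.

\item {\em The fit.}
Write $\vec N=\nu(z+\delta)$. If $|\delta|\le\rho$, the yields are positive and
$|\delta\cdot h_e|\le\frac12$. As $\ln(1+t)\le t-t^2/3$ for $|t|\le\frac12$, one
has on~$\Omega$
\begin{equation}
\frac{\Lik(\vec N)-\Lik(\vec\nu)}{\nu}
=\frac1\nu\sum_e\ln(1+\delta\cdot h_e)-u\cdot\delta
\le|s|\,|\delta|-\frac\lambda6|\delta|^2~.
\end{equation}
This is negative for $|\delta|=\rho$. By concavity the maximum of $\Lik$ lies
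inside the ball, and there $|\delta|\le6|s|/\lambda$. Thus
$\delta\cdot h_e=O(\eta)$ for all~$e$, and the Likelihood equations become
\begin{equation}
s=\frac1\nu\sum_e\frac{h_eh_e\T}{1+\delta\cdot h_e}\,\delta=J\delta+O(\eta^2)~.
\end{equation}

\item {\em The average.}
The rows of $A$ are $h_e\T/[\nu(1+\delta\cdot h_e)]$. On $\Omega$, therefore,
$\nu A\T A=J+O(\eta)$, with eigenvalues at least $2\lambda/9$, and
$\nu A\T DA=J_B+O(\eta_B)$. It follows that $K=J^{-1}J_B+O(\eta_B)$, and
Eq.~(\ref{eq:main}) reads
\begin{equation}
\av{S}_Y-m=\nu K\delta=\nu\,J^{-1}J_BJ^{-1}s+O(\nu\eta_B^2)~.
\end{equation}
Integrated over $\Omega$, the last term gives $O(1)$. Because $\av s=0$, the
integral of $s$ over $\Omega$ is the opposite of its integral over the
complement, whose norm is at most $\av{\eta^2}/\eta_0=O(1/\nu)$. The first term
thus gives $O(1)$ as well. Dividing by the probability of $\Omega$ yields
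Eq.~(\ref{eq:large}).
\end{enumerate}

\section{Extended \sPlots: one yield is fixed}
\label{app:fixed}
A further species `0' is now present, with true yield $\nu_0>0$, and its yield is
held at a value $N_0>0$ in the fit. All denominators include the term $N_0\f_0$.
The matrices $A$, $\V$ and $W$ refer to the $\Ns$ fitted species, for which
$A\T\one=u$, and $a$ denotes the column of species~`0' analogous to those of~$A$.
One still has $WA=I$, but now $A\vec N+N_0a=\one$. Multiplying the latter
relation by~$W$, the coefficients $c_n$ of~\cite{PLD} take the form
\begin{equation}
c\equiv\vec N-\V u=\vec N-W\one=-N_0Wa~.
\end{equation}

\subsection{The case of a known $\M_0$}
Let $N_0=\nu_0$ and $\mu=\int_B\M_0\,\dd x$. The extended \sPlot\ is $Wb+c\mu$.
Bayes' rule gives $D(A\vec\nu+N_0a)=Am+N_0\mu a$, while $p=D(A\vec N+N_0a)$.
Subtracting, and multiplying by~$W$:
\begin{equation}
\av{Wb+c\mu}_Y=m+K(\vec N-\vec\nu)~.
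\end{equation}
This is again Eq.~(\ref{eq:main}). The bins add up to $W\one+c=\vec N$, and
Eqs.~(\ref{eq:cov}) and~(\ref{eq:bound}) hold with the same proofs.

\subsection{The case of an unknown $\M_0$}
Here the enlarged matrix $\tilde A=(A,a)$ is assumed to have rank $\Ns+1$. The
weights given to species~`0' in~\cite{PLD} form the column
\begin{equation}
q=\one-W\T u=\one-AW\one=N_0(a-AWa)~.
\end{equation}
It is non-zero and satisfies $q\T A=0$, whence
$|q|^2=N_0\,q\T a=q\T\one=N-u\T\V u$. The redefined weights of the other species
are the entries of $W'=W+cq\T/|q|^2$.

Let $\tilde W$ be $W'$ completed by the row $N_0q\T/|q|^2$. The above relations
give $\tilde W\tilde A=I$. Moreover $\tilde W=C\tilde A\T$ for some matrix~$C$,
since $q$ is a combination of the columns of~$\tilde A$. Hence
$C=(\tilde A\T\tilde A)^{-1}$: the redefined weights are the ordinary sWeights of
$\Ns+1$ species, evaluated at the yields $(\vec N,N_0)$. These yields need not
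maximize the Likelihood, but Eqs.~(\ref{eq:main}), (\ref{eq:norm})
and~(\ref{eq:bound}) do not require it. They apply as they stand, with
$N_0-\nu_0$ as one more component of the error on the yields. Finally, $Wq=0$
gives the increase in the sum of the squared weights:
\begin{equation}
W'{W'}\T=\V+\frac{cc\T}{|q|^2}~.
\end{equation}

\begin{thebibliography}{9}
\bibitem{PLD} M.~Pivk and F.R.~Le~Diberder,
{\em sPlot: a statistical tool to unfold data distributions},
Nucl.\ Instrum.\ Meth.\ A {\bf 555} (2005) 356, arXiv:physics/0402083.

\bibitem{Barlow} R.~Barlow,
{\em Event classification using weighting methods},
J.~Comput.\ Phys.\ {\bf 72} (1987) 202.

\bibitem{Lang} C.~Langenbruch,
{\em Parameter uncertainties in weighted unbinned maximum likelihood fits},
arXiv:1911.01303.

\bibitem{COW} H.~Dembinski, M.~Kenzie, C.~Langenbruch and M.~Schmelling,
{\em Custom Orthogonal Weight functions (COWs) for event classification},
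arXiv:2112.04574.

\bibitem{SWK} C.~Schafer, L.~Wasserman and M.~Kuusela,
{\em COWs and their hybrids: a statistical view of custom orthogonal weights},
arXiv:2510.16174.

\bibitem{Rog} A.~Rogozhnikov,
{\em sPlot: a technique to reconstruct components of a mixture},
blog post (2015); cited from memory.

\bibitem{MS} R.~Maiboroda and O.~Sugakova,
{\em Jackknife covariance matrix estimation for observations from mixture},
arXiv:1912.07948, Section~2 and references therein.

\bibitem{MW} Y.~Ma and Y.~Wang,
{\em Efficient distribution estimation for data with unobserved sub-population
identifiers}, Electron.\ J.~Statist.\ {\bf 6} (2012) 710.
\end{thebibliography}

\end{document}
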